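# Temperature Freezing in Entropy-Regularized Risk-Sensitive Control with Application to Dynamic Portfolio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie (2025) formulates continuous-time risk-sensitive reinforcement learning by adding an entropy bonus with temperature $\tau$ to an optimized certainty equivalent (OCE) of the return. We ask how the optimal policy of this objective behaves over a long horizon $T$. For periodic diffusions, we prove that it stays within total Kullback–Leibler divergence $O(\log T)$ of a *risk-neutral* Boltzmann policy with temperature $\max\{\tau,\tau_c\}$. Here $\tau_c=0$ for CVaR and mean-variance. For the entropic risk $\tau_c>0$, so lowering the temperature eventually stops having an effect. We also determine the optimal value up to a bounded error. Its logarithmic term carries a factor $1/2$, $1$ or $3/2$ above, at or below $\tau_c$. With finitely many actions, the frozen behavior ends only when $\tau$ is exponentially small in $T$.

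## 1 Introduction

Entropy regularization is meant to encourage exploration while changing the solution only slightly when the temperature is small. In risk-sensitive reinforcement learning (RL), the bonus can be placed inside or outside the risk measure. Xie (2025) places it outside, which reduces every OCE objective to ordinary soft control of a state augmented by the cumulative reward. The agent is then averse to fluctuations in reward but indifferent to fluctuations in entropy, so it can hedge one with the other. Does its optimal policy still resemble the risk-sensitive policy that one set out to learn?

Earlier work treats neighboring problems. With the bonus inside an exponential utility, the optimal policy is a softened risk-sensitive policy (Jia, 2024; Ito and Kashima, 2024). Without a bonus, Cavazos-Cadena and Hernández-Hernández (2016) reduce the long-run rate for a general utility to that for an exponential one. Moghimi et al. (2026) obtain eventual risk neutrality from discounting, which is absent here. Rigter et al. (2022) observe that CVaR-optimal policies have slack on good trajectories and use it for a secondary objective. In dynamic pricing, steering a cumulative quantity to a target is known to cost order $\log T$ (Jasin, 2014; Wang and Wang, 2020).

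To our knowledge, the long-horizon behavior of the objective with the bonus outside has not been determined. We find its growth rate, its exact logarithmic correction, and the behavior of all its near-optimal policies. The proofs combine perturbed test functions (Evans, 1989) with heat-kernel barriers of the kind used for KPP fronts by Hamel et al. (2016). The factor $3/2$ has the same probabilistic origin as in Bramson (1978), and we use the word freezing by analogy with Derrida and Spohn (1988).

## 2 Problem Formulation

Consider a state $X$ on the torus $\mathbb T^d$ and a cumulative reward $Y$:
$$
dX_t=\mu(X_t,a_t)\,dt+\sigma(X_t)\,dW_t,\qquad dY_t=r(X_t,a_t)\,dt+g(X_t,a_t)^\top dW_t,
$$
with $X_0=x_0$ and $Y_0=0$. The undiscounted return is $Z=Y_T+h(X_T)$. The noise $g$ may vanish. If it does not, it fits the model of Xie (2025) as an extra state coordinate paid out at time $T$. We allow $d=0$.

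The functions $\mu,\sigma,r,g,h$ are smooth and $\sigma\sigma^\top$ is positive definite. The action set $\mathcal A\subset\mathbb R^m$ is compact. It carries a probability measure $\nu$ that gives mass at least $c\epsilon^m$ to every ball of radius $\epsilon\le1$ centered in $\mathcal A$. The uniform measure on a finite set or on a convex body qualifies. With $\nabla=\nabla_x$, the generator is
$$
\mathcal L^af=\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2f)+\mu\cdot\nabla f+r\,\partial_yf+\sigma g\cdot\nabla\partial_yf+\tfrac12|g|^2\partial_y^2f .
$$

A policy is a progressively measurable process $\pi_t$ of $\nu$-densities, with arbitrary history dependence. It acts through the exploratory dynamics of Wang et al. (2020): $(X,Y)$ solves the martingale problem for $\mathcal L^{\pi_t}=\int\mathcal L^a\pi_t(a)\nu(da)$. For $\tau>0$, the objective is
$$
J_0^\pi=U(Z)-\tau\,\mathbb E\int_0^T\mathrm{KL}(\pi_t\|\nu)\,dt,\qquad U(Z)=\sup_{\eta\in\mathbb R}\{\eta+\mathbb E\varphi(Z-\eta)\}.
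$$
For uniform $\nu$ this is Xie's objective, up to a policy-independent constant. Let $J_0^*=\sup_\pi J_0^\pi$, and call $\pi$ *near-optimal* if $J_0^\pi\ge J_0^*-\tau$. We consider two classes of OCEs.

* **(Q)** $\varphi$ is concave, $\varphi(z)\ge-C(1+z^2)$, and $z-\varphi(z)\to\infty$ as $|z|\to\infty$. This includes CVaR at every level in $(0,1)$, mean-variance, and monotone mean-variance.
* **(E)** $\varphi(z)=(1-e^{-\alpha z})/\alpha$ with $\alpha>0$. Then $U(Z)=-\alpha^{-1}\log\mathbb Ee^{-\alpha Z}$ is the entropic risk.

## 3 Freezing of the Effective Temperature

### 3.1 Two benchmark problems

The facts in this subsection are justified in Appendix A.1.

The first benchmark is risk-neutral soft control at inverse temperature $\beta$. Its ergodic equation and its Boltzmann policy are
$$
\log\int e^{\mathcal L^a(\beta y+w_\beta(x))}\nu(da)=F(\beta),\qquad \pi_\beta(a\mid x)=e^{\mathcal L^a(\beta y+w_\beta(x))-F(\beta)}. \tag{1}
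$$
Write $\langle\cdot\rangle_\beta$ for the stationary state-action average under $\pi_\beta$, and set
$$
\rho(\beta)=F'(\beta),\qquad \kappa(\beta)=F''(\beta),\qquad v(\beta)=\big\langle|\sigma^\top\nabla\partial_\beta w_\beta+g|^2\big\rangle_\beta .
$$
Then $\rho$ and $v$ are the long-run mean and variance of the reward per unit time under $\pi_\beta$. We measure the distance of a policy from $\pi_\beta$ by
$$
K_\beta(\pi)=\mathbb E\int_0^T\mathrm{KL}\big(\pi_t\,\|\,\pi_\beta(\cdot\mid X_t)\big)\,dt .
$$

The second benchmark, used in case (E), is unregularized risk-sensitive control. Its optimal growth rate $\lambda$ is determined by
$$
\max_a\big\{\mathcal L^a(y+u(x))-\tfrac\alpha2S(x,a)\big\}=\lambda,\qquad S=|\sigma^\top\nabla u+g|^2. \tag{2}
$$

**Assumption 3.1.** (i) Not all stationary policies have the same long-run mean reward. (ii) In case (E), $\min_aS(\cdot,a)\not\equiv0$. (iii) $v(\beta_*)>0$, where $\beta_*$ is defined below.

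Conditions (ii) and (iii) exclude riskless optima. Both hold if, at some $x$, the covariance matrix of $(X,Y)$ is nonsingular for every action. If $g=0$, they hold when $\max_ar$ and $\int r\pi_{\beta_*}d\nu$ are nonconstant in $x$.

By (i), $\rho$ is strictly increasing. In case (E) it exceeds $\lambda$ for large $\beta$, by (ii). Let $\beta_c$ solve
$$
\rho(\beta_c)=\lambda
$$
if $\rho(0)<\lambda$, and let $\beta_c=0$ otherwise. In case (Q), put $\lambda=\beta_c=\infty$. The *critical temperature* $\tau_c=1/\beta_c$ does not depend on $\tau$. Finally, define
$$
\beta_*=\frac1{\max\{\tau,\tau_c\}},\qquad \gamma=\min\{\rho(\beta_*),\lambda\},\qquad \Gamma=\tau F(\beta_*)+(1-\tau\beta_*)\gamma .
$$

### 3.2 Long-horizon expansion

There are five regimes, each with an integer $k$.

| Regime | Condition | $\beta_*$ | $k$ |
|---|---|---|---|
| I | $\tau>\tau_c$, which covers all of (Q) | $1/\tau$ | 1 |
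| II | $\tau=\tau_c$ | $\beta_c$ | 2 |
| III | $\tau<\tau_c<\infty$ | $\beta_c$ | 3 |
| IV | $\rho(0)=\lambda$ | $0$ | 1 |
| V | $\rho(0)>\lambda$ | $0$ | 0 |

**Theorem 3.2.** *Fix $\tau>0$, let Assumption 3.1 hold, and put $\ell=v(\beta_*)/\kappa(\beta_*)$. As $T\to\infty$,*
$$
J_0^*=\Gamma T-\tau\,\frac{k\ell}2\log T+O(1).
$$
*Moreover, uniformly over near-optimal policies:*

1. *$K_{\beta_*}(\pi)=\frac{k\ell}2\log T+O(1)$;*
2. *in regimes I–III, $\mathbb E|Z-\mathbb EZ|=O(1)$;*
3. *in regimes III–V, $U(Z)=\lambda T+O(1)$, and in regime III also $\mathbb EZ=\lambda T+O(1)$.*

In case (Q), neither term of the expansion depends on $\varphi$. The choice between CVaR and mean-variance, and the choice of their parameters, affect only the bounded remainder.

In regime III, the agent attains the unregularized certainty equivalent up to a constant and converts the whole surplus above it into entropy. The benchmark policy $\pi_{\beta_c}$ is the same for every $\tau<\tau_c$, and risk aversion enters it only through its temperature. In regimes IV and V, the benchmark is pure exploration, $\pi_0\equiv1$, however small $\tau$ is.

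*Remark 3.3.* The values of $k$ can be understood as follows. The agent pays entropy to condition its reward surplus, which resembles a Brownian motion, on an event of probability of order $T^{-k/2}$. In regime I the surplus must end near zero. In regimes II and III it must also stay positive, starting from height $\sqrt T$ and $O(1)$ respectively. In regime IV it need only stay positive.

*Remark 3.4.* By Pinsker's inequality, the time-averaged expected total variation distance from $\pi_{\beta_*}$ is $O(\sqrt{\log T/T})$. This does not make $\pi_{\beta_*}$ itself near-optimal. The risk is controlled by the deviations from it, which are small or rare.

## 4 Vanishing Temperature

The unregularized optimal control has mean return at least $(\lambda+c_0)T-C$ for some $c_0>0$ (Lemma A.3). In regime III, the regularized optimum has mean return $\lambda T+O(1)$. The next result shows how fast $\tau$ must decrease with $T$ to remove this discrepancy.

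**Theorem 4.1.** *Consider case (E) with $\rho(0)<\lambda$, and let Assumption 3.1 hold with $\beta_*=\beta_c$. Put $p=1$ if $\mathcal A$ is finite and $p=2$ otherwise. There are constants $C,T_0$ such that, for all $T\ge T_0$, all $0<\tau\le\tau_c/2$ and every near-optimal $\pi$:*

1. *$K_{\beta_c}(\pi)+|\mathbb EZ-\lambda T|\le C\log^p(T/\tau)$;*
2. *if $\tau\le e^{-CT}$, then $\mathbb EZ\ge(\lambda+c_0)T-C$.*

Thus no temperature that is polynomially small in $T$ ends the frozen behavior. For finite action sets, the threshold for $\log(1/\tau)$ is of order exactly $T$.

## 5 Application to Dynamic Portfolio Selection

Take the market of Xie (2025), with two independent log-normal assets with drifts $r_i$ and volatilities $\sigma_i>0$. A fraction $a\in[-\bar a,\bar a]$ of wealth is held in the first asset, and $\nu$ is uniform. Let $Z$ be terminal log-wealth. Case (E) then describes an investor with relative risk aversion $1+\alpha$. With $\Sigma=\sigma_1^2+\sigma_2^2$ and $\bar a$ large, the unregularized optimum is Merton's fraction
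$$
a_\alpha=\frac{\sigma_2^2}\Sigma+\frac{r_1-r_2}{(1+\alpha)\Sigma}.
$$

By contrast, $\pi_\beta$ is a truncated normal distribution centered at the growth-optimal fraction $a_0$. Appendix B shows that, as $\bar a\to\infty$,
$$
\tau_c\to\frac\alpha\Sigma\Big(\sigma_1^2\sigma_2^2+\frac{(r_1-r_2)^2}{1+\alpha}\Big). \tag{3}
$$
The table evaluates these formulas for $\alpha=1$, large $\bar a$, and Xie's parameters $(r_1,r_2,\sigma_1,\sigma_2)=(0.15,0.25,0.1,0.12)$.

| Temperature | Long-run allocation | Mean log-growth | Certainty-equivalent growth |
|---|---|---|---|
| $\tau=0$ | $-1.459$ | $0.342$ | $0.288$ |
| any $0<\tau<\tau_c\approx0.211$ | $\mathcal N(-3.508,\,2.94^2)$ | $0.288$ | $0.288$ |

The typical mean action of the regularized optimum is therefore the more highly leveraged fraction $a_0$, even for arbitrarily small fixed $\tau$. This concerns optimizers at long horizons. It makes no claim about Xie's experiment, which has $T=1$ and uses the mean-variance of wealth.

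## Appendix A. Theory of the Long-Horizon Problem

**Notation.** Positive constants $c,C$ do not depend on $T$ or on the policy. We write $f(x,\pi)$ for the average of $f(x,a)$ under $\pi$, and consider only policies with finite entropy cost. Since the coefficients are bounded, $\sup_t|Y_t|$ has all exponential moments, and the local martingales below are martingales. We use standard linear elliptic and parabolic estimates (Gilbarg and Trudinger, 2001; Lieberman, 1996) and the Gibbs principle
$$
\min_\pi\{q(\pi)+\mathrm{KL}(\pi\|\pi')\}=-\log\int e^{-q}\pi'\,d\nu ,
$$
whose minimizer is proportional to $e^{-q}\pi'$.

Between successive stopping times, each policy we construct has a log-density that is Lipschitz in $(x,y)$. It is realized by the strong solution of the SDE with averaged coefficients, with the term $\|(g-g(X,\pi))\sqrt\pi\|_{L^2(\nu)}dW'$ added to $dY$ for an independent Brownian motion $W'$.

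### A.1 Ergodic equations

**Lemma A.1.** *Let $\alpha'\ge0$, and let $H(x,p)$ be locally Lipschitz with $|H|\le C(1+|p|)$. Then*
$$
\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2w)-\tfrac{\alpha'}2|\sigma^\top\nabla w|^2+H(x,\nabla w)=\Lambda
$$
*has a solution $(w,\Lambda)\in C^{2,1/2}(\mathbb T^d)\times\mathbb R$, unique up to adding a constant to $w$.*

*Proof.* Write $H=b\cdot p+b_0$ with the bounded functions $b=Hp/(1+|p|^2)$ and $b_0=H/(1+|p|^2)$. Freeze $b,b_0$ at the gradient of a given $C^1$ function. The equation becomes a Poisson equation if $\alpha'=0$, and a linear principal eigenvalue problem for $e^{-\alpha'w}$ otherwise. Harnack and $W^{2,q}$ estimates bound its unique normalized solution in $W^{2,q}$, $q>d$, independently of the frozen function. The solution map on $C^1$ is therefore continuous with precompact range, and has a fixed point. Schauder estimates give the regularity, and the strong maximum principle gives uniqueness. ∎

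In particular, (1) and (2) are solvable.

**Lemma A.2.** *The normalized solution of (1) is smooth in $\beta$. The function $A_\beta=\mathcal L^a(y+\partial_\beta w_\beta)-\rho(\beta)$ satisfies $A_\beta(x,\pi_\beta)=0$ and $\kappa(\beta)=\langle A_\beta^2\rangle_\beta>0$. For every policy,*
$$
J_0^\pi/\tau=F(\beta)T+U(Z)/\tau-\beta\,\mathbb EZ-K_\beta(\pi)+O(1), \tag{4}
$$
*with remainder at most $2\|w_\beta\|_\infty+|\beta|\|h\|_\infty$ in absolute value.*

*Proof.* The linearization $(f,\Lambda)\mapsto\mathcal L^{\pi_\beta}f-\Lambda$ of (1) is an isomorphism from normalized $C^{2,1/2}\times\mathbb R$ onto $C^{1/2}$, so the implicit function theorem applies. Differentiating once gives $A_\beta(x,\pi_\beta)=0$. Differentiating twice gives
$$
\mathcal L^{\pi_\beta}\partial_\beta^2w_\beta+\int A_\beta^2\pi_\beta\,d\nu=\kappa(\beta),
$$
and averaging yields the formula for $\kappa$. If $\kappa(\beta)=0$, then $A_\beta\equiv0$. Every policy then has $\mathbb EY_T=\rho(\beta)T+O(1)$, contrary to Assumption 3.1(i). Finally,
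$$
\mathrm{KL}(\pi\|\nu)=\mathrm{KL}(\pi\|\pi_\beta)+\mathcal L^\pi(\beta y+w_\beta)-F(\beta), \tag{5}
$$
and Itô's formula gives (4). ∎

In case (E), define the gap $\Delta=\lambda-\mathcal L^a(y+u)+\frac\alpha2S$, so that $\min_a\Delta(x,a)=0$. Let $\tilde u(t,x)$ solve the finite-horizon equation
$$
\partial_t\tilde u+\max_a\big\{\mathcal L^a(y+\tilde u)-\tfrac\alpha2|\sigma^\top\nabla\tilde u+g|^2\big\}=0,\qquad \tilde u(T,\cdot)=h.
$$
Let $\tilde\Delta(t,x,a)\ge0$ be the gap of action $a$ in this maximum, and put $U^*=\tilde u(0,x_0)$.

**Lemma A.3.** *In case (E), the following hold.*

*(a) The processes $\mathcal E_t=e^{-\alpha(Y_t+u(X_t)-\lambda t)}$ and $\tilde{\mathcal E}_t=e^{-\alpha(Y_t+\tilde u(t,X_t)-U^*)}$ have drifts $\alpha\Delta(X_t,\pi_t)\mathcal E_t$ and $\alpha\tilde\Delta(t,X_t,\pi_t)\tilde{\mathcal E}_t$. In particular, $U(Z)\le U^*$.*

*(b) We have $|\tilde u-u-\lambda(T-t)|\le C$ and $|\tilde\Delta-\Delta|\le Ce^{-c(T-t)}$. Both gaps are bounded and Lipschitz in $(x,a)$, uniformly in $t$ and $T$.*

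*(c) For $M\ge2$, the density $\hat\pi_M\propto e^{-M\Delta}$ satisfies $\Delta(x,\hat\pi_M)\le C(\log M)/M$ and $\mathrm{KL}(\hat\pi_M\|\nu)\le C\log M$. The same holds with $\tilde\Delta$.*

*(d) There are $c_0>0$ and $f\in C^2(\mathbb T^d)$ such that $\mathcal L^a(y+u+f)\ge\lambda+c_0-\Delta$.*

*(e) Suppose that, from a stopping time onward, the policy keeps $\int\Delta(X_t,\pi_t)dt$ below a fixed constant. Let $\zeta$ be the further time until $Y_t-\lambda t$ has risen by $L$ or the horizon is reached. Conditionally on the past, $\mathbb P(\zeta>t)\le e^{-ct}$ for $t\ge C(1+L)$.*

*Proof.* Part (a) is Itô's formula.

For (b), $e^{-\alpha\tilde u}$ solves a uniformly parabolic semilinear equation whose nonlinearity is globally Lipschitz and positively homogeneous in the unknown and its gradient. A classical solution therefore exists. Comparison with multiples of $e^{-\alpha(u+\lambda(T-t))}$ shows that it is positive and that $q=\tilde u-u-\lambda(T-t)$ is bounded. Parabolic $W^{2,p}$ and Schauder estimates on unit time intervals then bound $\|q(t,\cdot)\|_{C^2}$ uniformly. Subtracting the equations for $\tilde u$ and $u$ shows that $q$ solves a linear equation with bounded drift and no zeroth-order term. By Harnack's inequality its oscillation decays exponentially in $T-t$, and by interpolation so does its gradient. The gaps depend on $u,\tilde u$ only through their gradients, which proves (b).

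For (c), the Gibbs principle gives
$$
M\Delta(x,\hat\pi_M)+\mathrm{KL}(\hat\pi_M\|\nu)=-\log\int e^{-M\Delta}d\nu\le C+m\log M,
$$
where we restrict the integral to a ball of radius $1/M$ about a zero of $\Delta(x,\cdot)$.

For (d), solve $\min_a\{\mathcal L^af+\frac\alpha2S\}=c_0$ by Lemma A.1. If $c_0\le0$, the strong maximum principle makes $f$ constant. Then $\min_aS\equiv0$, contrary to Assumption 3.1(ii). The inequality follows from the definition of $\Delta$.

For (e), part (d) shows that the rise after time $t$ is at least $c_0t-C$ plus a martingale with quadratic variation at most $Ct$. Apply the exponential martingale inequality. ∎

For a large fixed $M$, the policy $\hat\pi_M$ has mean reward rate at least $\lambda+c_0/2$. Averaging (5) under this policy gives $F(\beta)\ge\beta(\lambda+c_0/2)-C$ for $\beta\ge0$. As $F$ is convex and $F(0)=0$, we get $\rho(\beta)>\lambda$ for large $\beta$, as claimed in Section 3.1.

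### A.2 Averaging out the state

In A.2 and A.3 we work in regimes I–IV, where $\gamma=\rho(\beta_*)$. We write $\pi_*,\kappa,v,A,\langle\cdot\rangle$ for the objects at $\beta_*$. For $z_0\in\mathbb R$ and $\varepsilon\in(0,1]$, define the surplus and its rescaling by
$$
z_t=z_0+Y_t-\gamma t,\qquad \xi_t=2+\varepsilon z_t,\qquad s_t=\varepsilon^2(T-t).
$$
Let $\mathcal G^a$ be the generator of $(s_t,\xi_t,X_t)$. In regime I, all terms below involving $\Delta$ or $V$ are omitted. In regimes II–IV we have $\gamma=\lambda$, and hence $\langle\Delta\rangle=\frac\alpha2\langle S\rangle>0$.

Put $f_1=\partial_\beta w_\beta|_{\beta=\beta_*}$ and $B=\frac12|g|^2+(r-\gamma)f_1+\sigma g\cdot\nabla f_1$. By stationarity,
$$
\langle(r-\gamma)f_1\rangle=-\langle f_1\mathcal L^{\pi_*}f_1\rangle=\tfrac12\langle|\sigma^\top\nabla f_1|^2\rangle,
$$
so $\langle B\rangle=v/2$. The following Poisson equations therefore have $C^2$ solutions:
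$$
\mathcal L^{\pi_*}f_2+B(x,\pi_*)=\tfrac v2,\qquad \mathcal L^{\pi_*}f_3-\tfrac12\int A^2\pi_*d\nu=-\tfrac\kappa2,\qquad \mathcal L^{\pi_*}f_4+\Delta(x,\pi_*)=\langle\Delta\rangle .
$$

For smooth functions $D(s,\xi)$ and $V(\xi)$, define
$$
\hat D=D+\varepsilon D_\xi f_1+\varepsilon^2(D_{\xi\xi}f_2+D_\xi^2f_3+Vf_4),\qquad \mathcal PD=-D_s+\tfrac v2D_{\xi\xi}-\tfrac\kappa2D_\xi^2 .
$$
Call a bounded positive function $\chi(s,\xi)$ a *gauge* for $(D,V)$ if
$$
|\partial_s^i\partial_\xi^jD|\le C\chi^{2i+j}\quad(j\ge1,\ 2i+j\le4),\qquad |V^{(j)}|\le C\chi^{2+j}\quad(j\le2).
$$

**Lemma A.4.** *On any set where $\chi$ is a gauge, $\hat D=D+O(\varepsilon)$ and*
$$
\min_\pi\big\{\mathcal G^\pi\hat D+\varepsilon^2V\Delta(x,\pi)+\mathrm{KL}(\pi\|\pi_*)\big\}=\varepsilon^2\big\{\mathcal PD+\langle\Delta\rangle V+O(\varepsilon\chi^3)\big\},
$$
*with constants independent of $\varepsilon$.*

*Proof.* The first claim is immediate. Differentiation and the gauge bounds give $\mathcal G^a\hat D+\varepsilon^2V\Delta=-\varepsilon^2D_s+q(a)$, where
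$$
q=\varepsilon D_\xi A+\varepsilon^2\big\{D_{\xi\xi}(B+\mathcal L^af_2)+D_\xi^2\mathcal L^af_3+V(\Delta+\mathcal L^af_4)\big\}+O(\varepsilon^3\chi^3).
$$
Since $q=O(\varepsilon\chi)$ and $A(x,\pi_*)=0$, a cumulant expansion gives
$$
-\log\int e^{-q}\pi_*d\nu=q(\pi_*)-\tfrac12\varepsilon^2D_\xi^2\int A^2\pi_*d\nu+O(\varepsilon^3\chi^3).
$$
Now apply the Gibbs principle and the three Poisson equations. ∎

### A.3 Barriers

Because $\kappa\ell=v$, we have $\mathcal P(-\ell\log G)=\ell(G_s-\frac v2G_{\xi\xi})/G$. We therefore build barriers from solutions of the heat equation.

Fix a smooth nondecreasing function $\omega(\xi)$ that equals $1/2$ for $\xi\le0$ and $\xi$ for $\xi\ge1$. Put $\chi_1=(\xi^2+s)^{1/2}/s$ and $R_1=(\xi^2+s)^{3/2}/s^2$, and make the following choices.

| Regime | $G$ | $R^\circ$ | $\chi$ |
|---|---|---|---|
| I | $s^{-1/2}e^{-\xi^2/(2vs)}$ | $R_1$ | $\chi_1$ |
| II, III | $\omega s^{-3/2}e^{-\xi^2/(2vs)}$ | $R_1+\omega^{-1/2}$ | $\chi_1+\omega^{-1}$ |
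| IV | $\operatorname{erf}(\omega/\sqrt{2vs})$ | $\omega^{-1/2}$ | $s^{-1/2}+\omega^{-1}$ |

For constants $C_0,\theta,\underline s$, set
$$
R=R^\circ+C_0(\underline s^{-1/4}-s^{-1/4}),\qquad D^\pm=-\ell\log G\pm\theta R .
$$

In regimes I–III, let $Q=\{s\ge\underline s,\ |\xi|\le s\}$, and call $\{|\xi|=s\}$ its *sides*. In regime IV, let $Q=\{s\ge\underline s\}$, which has no sides. In regimes II–IV, let $Q_+=Q\cap\{\xi\ge1\}$, and call $\{\xi=1\}$ the *wall*. In regime I there is no wall, and $Q_+=Q$.

**Lemma A.5.** *One can choose $C_0$, $0<\theta\le1/(6\kappa)$, $\underline s>16$, and a bounded smooth $V\ge0$ vanishing on $[2,\infty)$, such that:*

*(a) $\chi$ is a gauge for $(D^\pm,V)$ on $Q$.*

*(b) On $Q_+$, $\mathcal PD^+\le-c\chi^3$ and $\mathcal PD^-\ge c\chi^3$. On all of $Q$, $\mathcal PD^-+\langle\Delta\rangle V\ge c\chi^3$.*

*(c) $R\ge0$ on $Q$, $R\ge1$ on the wall, $R\ge s$ on the sides, and $R(s,16)\le1/2$ for $s\ge\underline s$.*

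*(d) On $Q$, $D^+\ge-C$. Also $D^-\ge\frac{k\ell}2\log s-C$ in regimes I and II, and $D^-\ge\frac{k\ell}2\log s-\ell\log\omega-C$ in regimes III and IV.*

*Proof.* We first obtain estimates that are uniform in $\underline s\ge1$. When $|\xi|\le s$, we have $s^{-1/2}\le\chi_1\le\sqrt2$. For $j\ge1$,
$$
|\partial_s^i\partial_\xi^jR_1|\le C(\xi^2+s)^{(3-j)/2}s^{-2-i}\le C\chi_1^{2i+j+1}.
$$
The corresponding derivatives of $\xi^2/s$ are $O(\chi_1^{2i+j})$. Those of $\log\omega$, $\omega^{-1/2}$ and $\log\operatorname{erf}(\omega/\sqrt{2vs})$ are $O(s^{-i}\omega^{-j})$. For the last function, use that $(y\partial_y)^n\log\operatorname{erf}y$ is bounded on $(0,\infty)$ for each $n\ge1$. This proves the gauge bounds for $D^\pm$. Since $|\partial_\xi\omega^{-1/2}|^2\le C\omega^{-3}$, we also have $R_\xi^2\le C\chi^3$.

On $Q_+$, the function $G$ solves the heat equation, so
$$
\mathcal PD^\pm=\pm\theta\mathcal MR-\tfrac\kappa2\theta^2R_\xi^2,\qquad \mathcal M=-\partial_s+\tfrac v2\partial_\xi^2+b\,\partial_\xi,\qquad b=vG_\xi/G .
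$$
In regime I, $b=-\xi/s$. In regimes II and III, $b=v/\xi-\xi/s$. In regime IV, $b\ge v/\xi-\xi/s$, because $y\operatorname{erf}'(y)/\operatorname{erf}(y)\ge e^{-y^2}\ge1-y^2$. For the terms present in $R^\circ$, differentiation and Young's inequality give
$$
\mathcal MR_1\le-\chi_1^3+(\tfrac32+6v)\chi_1/s\le-\tfrac12\chi_1^3+Cs^{-3/2},
$$
$$
\mathcal M\xi^{-1/2}\le-\tfrac v8\xi^{-5/2}+\tfrac1{2s}\xi^{-1/2}\le-\tfrac v{16}\xi^{-5/2}+Cs^{-5/4}.
$$
Since $\mathcal M(-s^{-1/4})=-\frac14s^{-5/4}$, a large $C_0$ gives $\mathcal MR\le-c\chi^3$. A small $\theta$ then gives (b) on $Q_+$.

Next choose $\underline s$ so large that $R(s,16)\le1/2$, which is possible because $16^{-1/2}=1/4$. The other claims in (c) are immediate.

In regimes II–IV, $\mathcal PD^-$ is bounded and $\chi\ge1/2$ on $Q\cap\{\xi\le2\}$. Taking $V$ equal to a large constant on $(-\infty,1]$ completes (a) and (b).

For (d), when $|\xi|\le s$ we have $\theta R\le\sqrt2\,\theta\xi^2/s+C\le\xi^2/(4\kappa s)+C$. This settles regime I. In regimes II and III it gives
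$$
D^-\ge\tfrac{3\ell}2\log s-\ell\log\omega+\frac{\xi^2}{4\kappa s}-C\ge\ell\log s-C'.
$$
Since $D^+\ge D^-$, all claims for regimes I–III follow. In regime IV, $R$ is bounded and $\operatorname{erf}y\le\min\{1,2y\}$. ∎

## Appendix B. Details on Dynamic Portfolio Selection

Here $d=0$ and $g(a)=(a\sigma_1,(1-a)\sigma_2)$. By Itô's formula, the drift of log-wealth is
$$
r(a)=ar_1+(1-a)r_2-\tfrac12|g(a)|^2=r(a_0)-\tfrac\Sigma2(a-a_0)^2 .
$$
Assumption 3.1 holds because $r$ is nonconstant and $|g|^2\ge\sigma_1^2\sigma_2^2/\Sigma$.

For large $\bar a$, the maximum $\lambda=\max_a\{r-\frac\alpha2|g|^2\}$ is attained at $a_\alpha$. Completing the square shows that $2(r(a_0)-\lambda)$ equals the right side of (3). The policy $\pi_\beta\propto e^{\beta r}$ is $\mathcal N(a_0,1/(\beta\Sigma))$ restricted to $[-\bar a,\bar a]$. Thus $\rho(\beta)\to r(a_0)-1/(2\beta)$ as $\bar a\to\infty$, for each $\beta>0$. Monotonicity of $\rho$ gives (3).

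## Appendix C. Proofs

### C.1 Proof of Theorem 3.2

We rewrite the objective as a cost, bound this cost from below and from above, and compare the two bounds. Throughout, $\varepsilon$ is a sufficiently small constant, chosen after the constants of Lemma A.5 and independently of $T$. We assume $\bar s:=\varepsilon^2T>\underline s$.

**Reduction to a cost.** Write $K=K_{\beta_*}(\pi)$ and $\iota=1/\tau-\beta_*$. Note that $\iota=0$ in regimes I and II, and $\iota>0$ otherwise. In all regimes, define
$$
z_t=z_0+Y_t-\gamma t,\qquad \psi(z)=\beta_*z-\varphi(z)/\tau,\qquad \Psi=\mathbb E\,\psi(z_T+h(X_T)).
$$
Substituting $\eta=\gamma T-z_0$ in the definition of $U$ and using (4) gives
$$
(\Gamma T-J_0^\pi)/\tau=\min_{z_0}\{\iota z_0+K+\Psi\}+O(1). \tag{6}
$$
The minimum is attained by coercivity. In case (E), it is attained at $\eta=U(Z)$.

The convex function $\psi$ is bounded below. There is $c_1>0$ such that
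$$
\tfrac12\psi(z+h(x))\ge c_1|z|\,\mathbf 1_{\text{I–III}}+c_1e^{-\alpha(z+u(x))}\mathbf 1_{\text{II–V}}-C, \tag{7}
$$
where the indicators refer to the regimes.

**Lower bound on the cost.** We claim that, for every policy and every $z_0$,
$$
\iota z_0+K+\tfrac12\Psi\ge\tfrac{k\ell}2\log T+\tfrac\iota2|z_0|-C. \tag{8}
$$
In regime V, (7) and Lemma A.3(a) give $\frac12\Psi\ge ce^{-\alpha z_0}-C$, which implies (8).

Now consider regimes I–IV. When $V$ is present, $V(\xi_t)$ vanishes unless $z_t\le0$. For small $\varepsilon$, we therefore have $\varepsilon^2V(\xi_t)\le c_1\alpha e^{-\alpha(z_t+u(X_t))}$. By (7) and Lemma A.3(a),
$$
K+\tfrac12\Psi\ge ce^{-\alpha z_0}\mathbf 1_{\text{II–IV}}+I-C, \tag{9}
$$
where
$$
I=\mathbb E\Big[\int_0^T\big\{\mathrm{KL}(\pi_t\|\pi_*)+\varepsilon^2V(\xi_t)\Delta(X_t,\pi_t)\big\}dt+c_1|z_T|\mathbf 1_{\text{I–III}}\Big].
$$

In regimes I–III, apply Lemma A.4 with $V=0$ and $\chi=1$ to
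$$
L^\pm(s,\xi)=\pm\frac\xi\kappa-\Big(\frac1{2\kappa}+\frac\theta2\Big)s .
$$
Since $\mathcal PL^\pm=\theta/2$, the processes $\hat L^\pm+\int\mathrm{KL}(\pi_t\|\pi_*)dt$ are submartingales for small $\varepsilon$. At time $T$ we have $\hat L^\pm\le c_1|z_T|+C$. Hence, from any stopping time at which $|\xi|\ge s$, the conditional remaining cost in $I$ is at least
$$
\Big(\frac1{2\kappa}-\frac\theta2\Big)s-C. \tag{10}
$$

On the sides, $D^-\le(\frac1{2\kappa}-\theta)s+C\log s$, so (10) is at least $D^--C$. On $Q\cap\{s=\underline s\}$, the function $D^-$ is bounded above and the remaining cost is nonnegative. Thus, in each of regimes I–IV, the remaining cost on reaching $\partial Q$ is at least $D^--C$.

Until $\partial Q$ is reached, $\hat D^-$ plus the accumulated running cost in $I$ is a submartingale, by Lemmas A.4 and A.5(b). So $I\ge D^-(\bar s,\xi_0)-C$ if $(\bar s,\xi_0)\in Q$. Otherwise, (10) gives $I\ge cT-C$.

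In regimes I and II, (8) now follows from (9) and Lemma A.5(d). In regimes III and IV, we use in addition
$$
\iota z_0+ce^{-\alpha z_0}-\ell\log\omega(2+\varepsilon z_0)\ge\tfrac\iota2|z_0|-C .
$$

**Upper bound on the cost.** We construct a policy and a value $z_0$ such that
$$
\iota z_0+K+\Psi\le\tfrac{k\ell}2\log T+C. \tag{11}
$$

First consider regimes I–IV. Take $\xi_0=0$ in regime I, $\xi_0=\sqrt{\bar s}$ in regime II, and $\xi_0=16$ otherwise. Then $\iota z_0$ and $R(\bar s,\xi_0)$ are bounded, and $D^+(\bar s,\xi_0)=\frac{k\ell}2\log T+O(1)$. The policy has three kinds of phases and starts with a cruise.

* A *cruise* uses the minimizer in Lemma A.4 for $(D^+,0)$, until $\partial Q_+$ is reached.
* A *rescue* starts when a cruise reaches the wall with $s>\underline s$. At elapsed time $t'$ it uses $\hat\pi_M$ with $M=(2+t')^2$. It ends when $\xi=16$ or $t=T$. If $s>\underline s$ at that moment, a new cruise starts.
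* The *finish* starts when a phase ends before $T$ in any other way. It lasts until $T$ and is specified below.

*Number of phases.* During a cruise, form $\hat D^\pm$ with $V=0$. By Lemmas A.4 and A.5(b), $\hat D^++\int\mathrm{KL}(\pi_t\|\pi_*)dt$ is a supermartingale and $\hat D^-+\int\mathrm{KL}(\pi_t\|\pi_*)dt$ is a submartingale. Their difference $2\theta R+O(\varepsilon)$ is thus a supermartingale. For small $\varepsilon$,
$$
\mathbb E[R(\text{end})\mid\mathcal F_{\text{start}}]\le R(\text{start})+\tfrac14. \tag{12}
$$
By Lemma A.5(c), a cruise from $\xi=16$ reaches the wall with conditional probability at most $3/4$. The number $N$ of cruises therefore satisfies $\mathbb EN\le5$.

Let $s_{\rm f}$ be the value of $s$ when the finish starts, with $s_{\rm f}=0$ if there is no finish. Either $s_{\rm f}\le\underline s$, or the last cruise ended on a side, where $R\ge s$. Summing (12) over the cruises gives
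$$
\mathbb Es_{\rm f}\le C. \tag{13}
$$

*Cost of the cruises.* By the supermartingale property, their contribution to $K$ is at most
$$
\mathbb E\sum_{i\le N}\big[D^+(\text{start}_i)-D^+(\text{end}_i)+C\big].
$$
The explicit formulas give $D^+(s',16)\le D^+(s,1)+C$ for $\underline s\le s'\le s$. Since $D^+\ge-C$, the sum telescopes, and its expectation is at most $D^+(\bar s,\xi_0)+C\,\mathbb EN$.

*Cost of the rescues.* By Lemma A.3(c), each rescue has $\int\Delta\,dt\le C$. Its divergence rate from $\pi_*$ is at most $C\log(2+t')$, since $\log\pi_*$ is bounded. By Lemma A.3(e), its conditional expected contribution to $K$ is bounded. If it lasts until $T$, then $z_T\le14/\varepsilon$, so the terminal cost is at most $C+Ce^{-\alpha z_T}$. Lemma A.3(a) and $\int\Delta\,dt\le C$ bound the conditional expectation of $e^{-\alpha z}$ at the end of the rescue. Altogether, the rescues cost at most $C\,\mathbb EN$.

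*Cost of the finish.* Suppose the finish starts at time $t$. We show that its conditional cost is at most $C(1+s_{\rm f})$.

In case (Q), $|z_t|\le2\varepsilon(T-t)$. As $\kappa>0$ and $\varepsilon$ is small, there is $\beta$ with $|\beta-\beta_*|\le1$ and $\rho(\beta)=\gamma-z_t/(T-t)$. Use $\pi_\beta$, whose divergence rate is bounded. By Lemma A.2, $z_T$ is a martingale increment over $[t,T]$ plus a bounded term. Thus $\mathbb E[z_T^2\mid\mathcal F_t]\le C(1+T-t)$, and the quadratic growth of $\psi$ gives the claim.

In case (E), use $\hat\pi_M$ with a constant $M$ for which $\Delta(x,\hat\pi_M)\le\varepsilon$. Its divergence rate is bounded, and Lemma A.3(a) gives
$$
\mathbb E[e^{-\alpha z_T}\mid\mathcal F_t]\le C\exp\big\{-\alpha[z_t+(\lambda-\gamma-\varepsilon)(T-t)]\big\}.
$$
The right side is bounded when $s_{\rm f}\le\underline s$. On the sides, $z_t=\pm\varepsilon(T-t)-2/\varepsilon$. The minus sign occurs only in regime I, where we may assume $2\varepsilon\le\lambda-\gamma$. So the right side is bounded on the sides too. Finally, $\beta_*\mathbb E[z_T\mid\mathcal F_t]\le C(1+s_{\rm f})$, because the drift is bounded and $\xi_t\le\max\{s_{\rm f},16\}$ whenever $\beta_*>0$. This gives the claim.

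Adding the three costs and using (13) proves (11) in regimes I–IV.

*Regime V.* Start at $z_0=L$ and use $\pi_*$, interrupted by a rescue from $z=0$ to $z=L$ whenever $z$ reaches zero. Under $\pi_*$, the process $z_t+\partial_\beta w_\beta(X_t)|_{\beta=0}$ has drift $\rho(0)-\lambda>0$ and bounded volatility. For a large constant $L$, the probability of reaching zero from $L$ is therefore at most $1/2$. The rescues have bounded total cost, as above. Outside them the divergence vanishes, and $\psi(z+h)$ is bounded above for $z\ge0$. This proves (11).

**Conclusion.** Since $\Psi\ge-C$, equations (6), (8) and (11) give the expansion of $J_0^*$.

Let $\pi$ be near-optimal and let $z_0$ attain the minimum in (6). Then (11) holds for this pair, with a larger constant. Subtracting (8) gives $\Psi+\iota|z_0|\le C$. Hence $\Psi$ and $\iota z_0$ are bounded, and (8) and (11) give assertion 1.

In regimes I–III, (7) gives $\mathbb E|Z-\eta|\le C$ for $\eta=\gamma T-z_0$, which implies assertion 2. In regimes III–V, $\iota>0$, so $U(Z)=\eta=\lambda T+O(1)$. In regime III both statements apply, so $\mathbb EZ=\lambda T+O(1)$. ∎

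### C.2 Proof of Theorem 4.1

In this proof, constants are also independent of $\tau$. Put $H=\log(T/\tau)$, and take $T_0$ so large that $H\ge1$ and $\varepsilon^2T>\underline s$. Then $\log T\le CH$. By (4) at $\beta_c$,
$$
J_0^\pi/\tau=F(\beta_c)T+(1/\tau-\beta_c)U^*-\mathcal D(\pi)+O(1),
$$
where
$$
\mathcal D(\pi)=(1/\tau-\beta_c)\big(U^*-U(Z)\big)+\beta_c\big(\mathbb EZ-U(Z)\big)+K_{\beta_c}(\pi).
$$
All three terms are nonnegative, by Lemma A.3(a) and Jensen's inequality.

**A policy with $\mathcal D\le CH^p$.** Use the cruises and switching rules of regime III, constructed once for the temperature $\tau_c/2$, with two changes. Start with a rescue from $z_0=-1/\varepsilon-H/\alpha$. In all rescues and in the finish, use the density proportional to $e^{-M\tilde\Delta}$ with $M=(T/\tau)^2$.

By Lemma A.3(c), this density has mean gap $\tilde\Delta\le C\tau/T$. Its divergence rate is at most $CH^{p-1}$, since divergences from $\pi_*$ are bounded when $\mathcal A$ is finite. By Lemma A.3(b), each rescue still has $\int\Delta\,dt\le C$. The first rescue therefore has expected duration at most $CH$, and each later one at most $C$. The bounds on $\mathbb EN$, $\mathbb Es_{\rm f}$ and the cost of the cruises are unchanged. Consequently,
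$$
K_{\beta_c}\le CH^p,\qquad \mathbb Ez_T\le C,\qquad \mathbb EZ\le\lambda T+CH .
$$

During a cruise, $z_t-z_0\ge H/\alpha$, so Lemma A.3(b) gives $\tilde{\mathcal E}_t\le C\tau/T$. In every phase, the drift of $\tilde{\mathcal E}$ is thus at most $C(\tau/T)(1+\tilde{\mathcal E}_t)$. As $\tilde{\mathcal E}_0=1$, Gronwall's inequality yields
$$
e^{\alpha(U^*-U(Z))}=\mathbb E\tilde{\mathcal E}_T\le1+C\tau .
$$
Together with $U^*=\lambda T+O(1)$, these bounds give $\mathcal D\le CH^p$.

**Near-optimal policies.** Every near-optimal policy now satisfies $\mathcal D(\pi)\le CH^p$. Since $1/\tau-\beta_c\ge1/(2\tau)$,
$$
K_{\beta_c}(\pi)\le CH^p,\qquad 0\le\mathbb EZ-U(Z)\le CH^p,\qquad 0\le U^*-U(Z)\le C\tau H^p .
$$
This proves assertion 1.

Suppose that $\tau\le e^{-C_1T}$ with $C_1\ge1$. Then $H\le2\log(1/\tau)$, so $U^*-U(Z)\le C\sqrt\tau$. Writing $\tilde\Delta_t=\tilde\Delta(t,X_t,\pi_t)$, Lemma A.3(a) gives $\mathbb E\int_0^T\tilde\Delta_t\tilde{\mathcal E}_t\,dt\le C\sqrt\tau$. Boundedness of the coefficients gives $\mathbb E\tilde{\mathcal E}_t^{-1}\le e^{C_2T}$. By the Cauchy–Schwarz inequality,
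$$
\mathbb E\int_0^T\tilde\Delta_t\,dt\le C\big(\sqrt\tau\,Te^{C_2T}\big)^{1/2}\le C
$$
once $C_1\ge2(C_2+1)$. Lemma A.3(b) then gives $\mathbb E\int_0^T\Delta(X_t,\pi_t)dt\le C$, and Lemma A.3(d) gives $\mathbb EZ\ge(\lambda+c_0)T-C$. ∎
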